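# Maximum-Margin Two-Layer ReLU Convolutional Neural Networks Forget Half of XOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer ReLU CNNs trained by gradient descent can overfit noisy XOR data benignly. Such results are often attributed to a preference for small norm or large margin. We ask whether the CNN that actually has the largest margin generalizes as well, and show that it does not. We determine all global minimizers of the non-convex minimum-norm and weight-decay problems, at every width. They overfit benignly if and only if two conditions hold. One is the familiar signal-to-noise condition. The other is new, and it can raise the sample complexity from $\mathrm{polylog}(d)$ to $d^{1/3}$. Between the two thresholds, the optimal network discards the signal of each class that happens to be rarer in the sample, although a local optimum with almost the same margin is benign. We also find the limit law of the test error at the new threshold. Finally, we prove that a very wide CNN with both layers trained under weight decay first learns XOR and then forgets half of it.

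## 1 Introduction

Over-parameterized models can fit noisy labels and still predict well (Bartlett et al., 2020). For linear classifiers, this benign overfitting can be understood through the maximum-margin solution (Cao et al., 2021). Margins are central for neural networks too. Weak weight decay selects a global maximizer of the margin (Wei et al., 2019), and under suitable assumptions so does gradient flow at infinite width (Chizat and Bach, 2020).

For CNNs, benign overfitting has been proved by tracking gradient descent (Cao et al., 2022; Kou et al., 2023). Meng, Zou and Cao (2023) treated XOR data with one signal patch $\mu$ and one noise patch of level $\sigma_p$. They showed that gradient descent succeeds once $n\|\mu\|^4\gg\sigma_p^4d$, the same condition as for linear problems. This leaves a natural question:

*Does the maximum-margin CNN learn XOR as efficiently as gradient descent does?*

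The answer is no. Our contributions are as follows.

1. We find a necessary and sufficient condition for benign overfitting of the global optimum. For a fixed angle between the signals, the maximum-margin CNN is benign exactly when
$$n\|\mu\|^4\gg\sigma_p^4d\quad\text{and}\quad n^3\|\mu\|^4\gg\sigma_p^4d^2 .$$
No choice of width or weight decay relaxes the second condition. At this second threshold the test error has a three-point limit law.
2. Between the thresholds, the test error tends to $p+(1-2p)/4$, where $p$ is the Bayes error. Yet a local optimum with a $1-o(1/n)$ fraction of the maximum margin has error tending to $p$.
3. The same criterion holds when the second layer is trained. In that model we show that one gradient flow trajectory can pass from benign to harmful overfitting.

Section 2 gives the setting, Section 3 the results, and Section 4 an outline of the proof. Section 5 concludes. Complete proofs are in the appendix.

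### 1.1 Additional Related Works

**Margins and XOR.** The closest work is Glasgow et al. (2023), on fully connected networks whose input is the sum of signal and noise. They prove that below a constant threshold on $n\|\mu\|^2/(\sigma_p^2d)$, *some* network with a $1-\epsilon$ fraction of the maximum margin fails. Above it, for activations $\mathrm{ReLU}^h$ with $1<h<2$, all such networks generalize. Xu et al. (2023) prove finite-time benign overfitting of gradient descent in a similar model. Together these suggest that margin and training can disagree, but neither identifies the exact maximizer. Our threshold lies at $n\|\mu\|^2/(\sigma_p^2d)\asymp n^{-1/2}$. Theorem 3.3 shows that knowing the margin up to a factor $1-\epsilon$ cannot establish the failure below it.

**Implicit bias and forgetting.** Gradient flow need not reach a global maximizer of the margin (Vardi et al., 2022). Minimum-norm classifiers can fail on minority groups (Sagawa et al., 2020). Our population has no minority, and the imbalance comes from sampling alone. Late loss of generalization under weight decay was proved for diagonal linear networks by Lyu et al. (2024), who call it misgrokking.

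**Techniques.** We use the signal-noise decomposition of Cao et al. (2022), dual certificates as in convex formulations of two-layer networks (Bach, 2017; Pilanci and Ergen, 2020), and a standard leave-one-out argument. The growth argument in Appendix F adapts an idea of Chizat and Bach (2018). Exponential width was used to obtain a favorable activation pattern by Boursier et al. (2022).

### 1.2 Notation

Limits are as $n\to\infty$, and parameters may depend on $n$ unless called fixed. We write $x\ll y$ for $x=o(y)$, and "whp" for "with probability tending to one". Implicit constants depend only on fixed parameters. We set $\sigma(z)=\max\{z,0\}$ and $\ell(z)=\log(1+e^{-z})$. The symbols $G,G'$ denote independent standard Gaussians.

## 2 Minimum-Norm CNNs for XOR-Type Data

We use the data and network of Meng et al. (2023).

**Definition 2.1.** Let $u,v\in\mathbb R^d$ have a common norm $\|\mu\|>0$ and angle $\theta\in(0,\pi/2]$. Put $\mathcal S=\{\pm u,\pm v\}$, $\bar y(\pm u)=1$ and $\bar y(\pm v)=-1$. Fix $p\in[0,1/2)$. An example $(x,y)$ is generated as follows.

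1. Draw $\mu$ uniformly from $\mathcal S$. Independently draw $\xi\sim N(0,\sigma_p^2\Pi)$, where $\Pi$ projects onto $\{u,v\}^\perp$.
2. The patches $x^{(1)},x^{(2)}$ are $\mu$ and $\xi$ in random order.
3. The label $y$ is $\bar y(\mu)$, flipped independently with probability $p$.

The network and its loss on $n$ independent examples are
$$f(W,x)=\sum_{j=\pm1}\frac jm\sum_{r=1}^m\sum_{k=1}^2\sigma(\langle w_{j,r},x^{(k)}\rangle),\qquad L(W)=\frac1n\sum_{i=1}^n\ell(y_if(W,x_i)).$$
We study the problems
$$\min_W\ L(W)+\tfrac\lambda2\|W\|_F^2\quad(\lambda>0),\qquad\min_W\{\|W\|_F:\ y_if(W,x_i)\ge1\ \ \forall i\}\quad(\lambda=0).\tag{2.1}$$
The second problem maximizes the normalized margin $\min_iy_if(W,x_i)/\|W\|_F$. The test error, with ties broken by a fair coin, is $R=\mathbb P(yf<0)+\frac12\mathbb P(f=0)$.

## 3 Main Results

### 3.1 Fixed Second Layer

**Condition 3.1.** Suppose that

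1. $d\gg n\log n$ and $\kappa:=n\|\mu\|^2/(\sigma_p^2d)\to0$;
2. $1-\cos\theta\gg n^{-1/2}+\sqrt{n/d}$;
3. $m\ge2$.

The dimension requirement is weaker than that of Meng et al., who also need $d\gtrsim n^2$. The angle may tend to zero.

For $\lambda>0$, define $\rho>0$ and $\nu\in(0,1)$ by
$$\rho(1+e^\rho)=\frac{\sigma_p^2d}{\lambda mn},\qquad\nu=\frac{\rho}{1+\rho+e^{-\rho}}.\tag{3.1}$$
For $\lambda=0$, put $\rho=\nu=1$. The test error is governed by
$$B=(1-2p)\sqrt{\frac n{8d}}\,\frac{\|\mu\|^2\sin^2\theta}{\sigma_p^2},\qquad\Gamma=\frac{\nu n}{4\sqrt d}\,B .$$

**Theorem 3.2.** Under Condition 3.1, let $\widehat W$ be any global minimizer of (2.1). Then:

1. Whp, $\widehat W$ fits every training label.
2. $R(\widehat W)\to p$ in probability if and only if $B\to\infty$ and $\Gamma\to\infty$.
3. If $B\to\infty$ and $(1-1/m)\Gamma\to\Gamma_0\in[0,\infty]$, then
$$R(\widehat W)\xrightarrow{\ d\ }p+\frac{1-2p}8\,K,\qquad K\sim\mathrm{Binomial}\big(2,\ \mathbb P(|G|>\Gamma_0)\big).$$
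In particular, $R(\widehat W)\to p+(1-2p)/4$ in probability if $B\to\infty$ and $\Gamma\to0$.

Here $K$ counts the signals that activate no filter at all. The error on such a signal is $1/2$. It would be $3/8$ if ties were counted as correct.

For comparison, the first main theorem of Meng et al. gives gradient descent an excess error of at most $\exp(-\Omega(n\|\mu\|^4/(\sigma_p^4d)))$ once $n\|\mu\|^4/(\sigma_p^4d)$ exceeds a constant. It assumes fixed $\cos\theta<1/2$, small $p$, $d=\widetilde\Omega(\max\{n^2,n\|\mu\|^2/\sigma_p^2\})$, at least logarithmic $m$ and $n$, and small initialization and step size.

Take $\|\mu\|^2=\sigma_p^2\sqrt d$. Gradient descent then needs $\mathrm{polylog}(d)$ samples. Since $\Gamma\asymp\nu n^{3/2}/\sqrt d$ and $\nu\le1$, the global optimum needs $n\gg d^{1/3}$, whatever $m$ and $\lambda$ are.

The failure comes from exact optimality.

**Theorem 3.3.** Suppose that Condition 3.1 holds and $B\to\infty$. Whp, (2.1) has a local minimizer that fits every training label and has test error $p+o(1)$. If $\lambda=0$ and $\Gamma\to0$, its normalized margin is a $1-o_P(1/n)$ fraction of the maximum.

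### 3.2 Trainable Second Layer

Now let $f(\Theta,x)=\sum_{r=1}^Ma_r\sum_k\sigma(\langle w_r,x^{(k)}\rangle)$, with $\Theta=(a_r,w_r)_{r\le M}$. Consider (2.1) with $\Theta$ in place of $W$, in two cases:

- $\lambda=0$, with $\rho=\nu=1$;
- $\lambda=\tau\sigma_p\sqrt{d/(2n)}$ for a fixed $\tau\in(0,1/2)$, with $\rho=\log(1/\tau-1)$ and $\nu$ given by the second formula in (3.1).

**Theorem 3.4.** Fix $\theta$, let $M\ge4$, and assume item 1 of Condition 3.1. Then Theorem 3.2 holds for every global minimizer, with $(1-1/m)\Gamma$ replaced by $\Gamma$.

For the dynamics we scale the inputs so that $\sigma_p^2d=1$. Gradient flow means any absolutely continuous solution of $\dot\Theta\in-\partial(L+\frac\lambda2\|\Theta\|^2)$, where $\partial$ is the Clarke subdifferential. Initially $a_r=\pm n^{1/4}M^{-1/2}$, with half of each sign, and the $w_r$ are independent and uniform on the sphere of radius $|a_r|$.

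**Theorem 3.5.** Fix $\tau\in(0,1/2)$ and $\theta=\pi/2$. There is $p_0(\tau)>0$ with the following property. Suppose that $p\le p_0$, $d\gg n^2\log n$, $M\ge3^n$, $B\to\infty$ and $\Gamma\to0$. Then whp every gradient flow satisfies:

1. At time $1/\lambda$, it fits every training label and has test error $p+o(1)$.
2. It converges to a global minimizer, which fits every training label and has test error $p+(1-2p)/4+o(1)$.
3. $\liminf_{t\to\infty}R(\Theta(t))\ge p+3(1-2p)/16-o(1)$.

The width is exponential in $n$, but it can be linear in $d$. An example is $\|\mu\|^2=\sigma_p^2\sqrt d$, $n=\lfloor\log_3d\rfloor$ and $M=2d$.

## 4 Overview of Proof Technique

By homogeneity, assume from now on that $\sigma_p^2d=1$. Put
$$c=\cos\theta,\qquad S=\|\mu\|^2\sin^2\theta,\qquad\bar N=(1-2p)n/4,\qquad\bar g=\rho\bar NS .$$
Then
$$B=\frac{\bar g}\rho\sqrt{\frac{2d}n},\qquad\Gamma=\frac{\nu\sqrt n\,\bar g}{2\sqrt2\,\rho}.\tag{4.1}$$

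**A common objective.** Replace $1/m$ in the network by masses $\pi_{j,r}>0$ with $\sum_r\pi_{j,r}=1$, and let
$$J(W)=\sum_i\varphi(y_if(W,x_i))+\sum_j\frac{\omega_j}2\sum_r\pi_{j,r}\|w_{j,r}\|^2 .$$
If $\lambda>0$, then $\varphi=\rho(1+e^\rho)\ell$. If $\lambda=0$, then $\varphi$ is $0$ on $[1,\infty)$ and $+\infty$ elsewhere. Problem (2.1) is the case $\pi_{j,r}=1/m$, $\omega_j=1$.

We allow $|\omega_j-1|=o(1-c)$. The three results below hold whp, simultaneously for all masses and all weights within a given tolerance of this order.

**Structure of the optima.** An *assignment* gives each filter a signal $\mu_{j,r}\in\mathcal S$ with $\bar y(\mu_{j,r})=j$. Let $t_\mu$ be the total mass assigned to $\mu$, so that $t_\mu+t_{-\mu}=1$. Write $(\pm u)^\circ=\pm(u-cv)$ and $(\pm v)^\circ=\pm(v-cu)$.

**Proposition 4.1.** For every assignment, $J$ has a minimizer subject to $\langle w_{j,r},\mu_{j,r}\rangle\ge0$ for all $j,r$. Every such minimizer is a local minimizer of $J$, has all training margins equal to $(1+o(1))\rho$, and has the form
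$$w_{j,r}=\bar w_j+c_{\mu_{j,r}}\,\mu_{j,r}^\circ .$$
Here $c_\mu=(1+o(1))\rho\bar N$, $\bar w_j\perp u,v$, and $\langle\bar w_j,\bar w_k\rangle=(\mathbf 1\{j=k\}+o(1))\rho^2n/2$.

A global minimizer is a minimizer for its own assignment. So it remains to find the best assignment.

**Competition within a class.** Let $N_\mu$ be the number of correctly labelled examples with signal $\mu$, minus the number of flipped ones. For general $\omega$, examples with label $j$ are counted with a common weight $1+o(1)$, specified in (B.2). Put $Z_\mu=\sqrt{2/n}\,(N_\mu-N_{-\mu})$.

**Proposition 4.2.** If a global minimizer of $J$ assigns a filter of mass $\pi$ to $-\mu$, then
$$Z_\mu/\Gamma\le t_\mu-t_{-\mu}+\pi+o(1)+O(1/B).$$

To see the mechanism, take $\lambda=0$. Moving a filter from $-u$ to $u$ leaves its signal norm unchanged. Per unit of output moved, it saves about $N_u-N_{-u}$ in the cost of memorizing noise, a quantity of order $\sqrt n$. The opposing effect is the curvature of that cost, which contributes order $n\bar g$. If $\bar g\ll n^{-1/2}$, the more frequent signal takes every filter.

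**Test error.** Let $H(0)=1/2$ and $H(s)=\mathbb P(\sigma(G)-\sigma(G')>s)$ for $s>0$.

**Lemma 4.3.** Every network in Proposition 4.1 satisfies
$$R=p+\frac{1-2p}4\sum_{\mu\in\mathcal S}H(t_\mu B)+o(1).$$

## 5 Conclusions

On XOR data, the minimum-norm CNN can need far more samples than gradient descent. The two signals of a class compete for the same filters, and below a sharp threshold the sampling fluctuation in their counts removes one of them. The static results hold at every width. The forgetting theorem requires orthogonal signals, small label noise and width exponential in $n$. Whether forgetting occurs at width polynomial in $n$ remains open.

## Appendix A. Concentration and Noise Coefficients

Let $\mu_i,\xi_i$ be the patches of $x_i$, and put $s_i=y_i\bar y(\mu_i)$. Write the Gram matrix of the $\xi_i$ as $I+E$.

The singular values of a standard Gaussian $(d-2)\times n$ matrix lie within $2\sqrt n$ of $\sqrt{d-2}$, with probability at least $1-2e^{-n/2}$. So whp
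$$\|E\|_{\rm op}\le\varepsilon:=C\sqrt{n/d}=o(1-c).$$
By Chebyshev's inequality, whp each count $|\{i:\mu_i=\mu,\ y_i=j\}|$ is within $o(n(1-c))$ of its mean. We work on these events.

For $\omega\in[0.95,1.05]$, let $\psi_\omega(e)\ge0$ be the unique $\psi$ with $-\omega\psi\in\partial\varphi(e+\psi)$.

**Lemma A.1.** The map $\psi_\omega$ is 1-Lipschitz, $\psi_1(0)=\rho$, and $|\partial_\omega\psi_\omega|\le\psi_\omega/\omega$. If $e=o(\rho)$ and $\omega\to1$, then $\psi_\omega(e)=(1+o(1))\rho$ and $\psi_\omega'(e)=-(1+o(1))\nu$, uniformly in $\rho$.

*Proof.* For $\lambda=0$ we have $\psi_\omega(e)=\sigma(1-e)$, and the claims are immediate.

For $\lambda>0$, the defining equation is $\omega\psi(1+\exp(\psi+e))=\rho(1+\exp\rho)$. Let $h=\psi\,s(\psi+e)$, where $s$ is the logistic sigmoid. Logarithmic differentiation gives
$$\psi'=-\frac h{1+h},\qquad\partial_\omega\psi=-\frac\psi{\omega(1+h)}.$$
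This proves everything except the estimate of $\psi'$. Since $z(\log s)'(z)$ is bounded on $z>0$, we have $h=(1+o(1))\rho s(\rho)$. Finally, $\nu=\rho s(\rho)/(1+\rho s(\rho))$. ∎

Let $\mathcal B=\{g\in\mathbb R^{\mathcal S}:\|g\|_\infty\le\rho/20\}$. For $g\in\mathcal B$ and $j=\pm1$, define $\zeta^j\in\mathbb R^n$ by
$$\zeta_i^j=\begin{cases}\psi_{\omega_j}\big((E\zeta^j)_i+s_ig_{\mu_i}\big),&y_i=j,\\-\sigma\big((E\zeta^j)_i\big),&y_i=-j.\end{cases}\tag{A.1}$$
The right side is an $\varepsilon$-contraction. So $\zeta^j$ exists, is unique, and satisfies $\|\zeta^j\|\le2\rho\sqrt n$. By Lemma A.1, it is an $O(\rho\sqrt n)$-Lipschitz function of $(g/\rho,\omega_j)$.

**Lemma A.2.** Whp, $\|E\zeta^j\|_\infty=O(\rho\sqrt{n\log n/d})=o(\rho)$, uniformly in $j$, $g\in\mathcal B$ and $\omega_j\in[0.95,1.05]$.

*Proof.* Condition on the signals and labels, and fix $j,g,\omega_j,i$. Obtain $E'$ from $E$ by zeroing row and column $i$. The event $\|E'\|_{\rm op}\le\varepsilon$ does not involve $\xi_i$ and is implied by $\|E\|_{\rm op}\le\varepsilon$. On it, let $\zeta'$ solve (A.1) with $E'$ in place of $E$. Then $\zeta'$ does not depend on $\xi_i$, and $|\zeta_i'|\le2\rho$. We have
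$$(E\zeta')_i=E_{ii}\zeta_i'+\Big\langle\xi_i,\sum_{k\ne i}\zeta_k'\xi_k\Big\rangle .$$
The last term is conditionally a centered Gaussian with variance $O(\rho^2n/d)$. Hence $|(E\zeta')_i|=O(\rho\sqrt{n\log n/d})$ outside an event of probability $n^{-10}$.

Contraction gives
$$\|\zeta^j-\zeta'\|\le2\|(E-E')\zeta'\|\le2|(E\zeta')_i|+4\rho\varepsilon .$$
So $|(E\zeta^j)_i|\le|(E\zeta')_i|+\varepsilon\|\zeta^j-\zeta'\|$ obeys the claimed bound.

Take a union bound over $i$, $j$ and a grid of mesh $1/n$ in $(g/\rho,\omega_j)$, which has $O(n^5)$ points. The Lipschitz property extends the bound off the grid. ∎

## Appendix B. Noise Memorization Analysis

For $g\in\mathcal B$ put
$$\bar w_j=\sum_i\zeta_i^j\xi_i,\qquad\gamma_i=\omega_{y_i}\zeta_i^{y_i},\qquad\alpha_\mu(g)=\sum_{i:\mu_i=\mu}s_i\gamma_i .$$
Note that $\langle\bar w_j,\xi_i\rangle=\zeta_i^j+(E\zeta^j)_i$. By (A.1) and Lemma A.2:

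- If $y_i=j$, then $\zeta_i^j\in[0.8\rho,1.2\rho]$ and $\langle\bar w_j,\xi_i\rangle=\zeta_i^j+o(\rho)>0$.
- If $y_i=-j$, then $-o(\rho)\le\zeta_i^j\le0$, $\langle\bar w_j,\xi_i\rangle\le0$ and $\zeta_i^j\langle\bar w_j,\xi_i\rangle=0$.

The next lemma certifies global optimality.

**Lemma B.1.** For every $w\perp u,v$,
$$\frac{\omega_j}2\|w\|^2-\sum_ijy_i\gamma_i\,\sigma(\langle w,\xi_i\rangle)\ge-\frac{\omega_j}2\|\bar w_j\|^2,$$
with equality if and only if $w=\bar w_j$.

*Proof.* Let $\mathcal T=\{i:y_i=j,\ \langle w,\xi_i\rangle\le0\}$ and $w_{\mathcal T}=\sum_{i\in\mathcal T}\zeta_i^j\xi_i$. If $y_i=-j$, then $-\gamma_i\le\omega_j\zeta_i^j\le0$, so $-\gamma_i\sigma(z)\le\omega_j\zeta_i^jz$ for all real $z$. The sum in the lemma is therefore at most $\omega_j\langle w,\bar w_j-w_{\mathcal T}\rangle$. Thus the left side is at least
$$\frac{\omega_j}2\big(\|w-\bar w_j+w_{\mathcal T}\|^2-\|\bar w_j-w_{\mathcal T}\|^2\big).$$
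Moreover,
$$\|\bar w_j-w_{\mathcal T}\|^2\le\|\bar w_j\|^2-\sum_{i\in\mathcal T}\zeta_i^j\big(2\langle\bar w_j,\xi_i\rangle-(1+\varepsilon)\zeta_i^j\big),$$
and every summand is positive. This proves the inequality. Equality forces $\mathcal T=\emptyset$ and then $w=\bar w_j$. Conversely, at $w=\bar w_j$ the sum in the lemma equals $\omega_j\|\bar w_j\|^2$, by the two properties listed above. ∎

Write $w_{j,r}=z_{j,r}+w_{j,r}^\perp$ with $z_{j,r}\in\mathrm{span}(u,v)$ and $w_{j,r}^\perp\perp u,v$. Define the signal margins
$$g_\mu=\bar y(\mu)\sum_{j,r}j\pi_{j,r}\sigma(\langle z_{j,r},\mu\rangle).$$
The training margins are $b_i=s_ig_{\mu_i}+\sum_{j,r}jy_i\pi_{j,r}\sigma(\langle w_{j,r}^\perp,\xi_i\rangle)$. For any $g\in\mathbb R^{\mathcal S}$, let
$$\Phi(g)=\inf_{w^\perp}\Big\{\sum_i\varphi(b_i)+\sum_{j,r}\frac{\omega_j}2\pi_{j,r}\|w_{j,r}^\perp\|^2\Big\}.$$

**Lemma B.2.** For $g\in\mathcal B$, the infimum is attained exactly when $w_{j,r}^\perp=\bar w_j$ for all $j,r$. Moreover,
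$$\Phi(g')\ge\Phi(g)-\langle\alpha(g),g'-g\rangle\qquad\text{for all }g'\in\mathbb R^{\mathcal S}.\tag{B.1}$$
In the interior of $\mathcal B$, the function $\Phi$ is $C^1$ with gradient $-\alpha$.

*Proof.* Let $b_i$ be the margins of the candidate $(g,\bar w)$. By (A.1), $-\gamma_i\in\partial\varphi(b_i)$. Any competitor $(g',w^\perp)$ with margins $b_i'$ therefore has $\varphi(b_i')\ge\varphi(b_i)-\gamma_i(b_i'-b_i)$.

Sum over $i$, add the penalties, and apply Lemma B.1 to each filter. The competitor's value is at least the candidate's value minus $\langle\alpha(g),g'-g\rangle$. The inequality is strict unless every $w_{j,r}^\perp=\bar w_j$. This proves the first two claims.

For $g,g'\in\mathcal B$, apply (B.1) in both directions. Continuity of $\alpha$ then gives the last claim. ∎

The weighted counts of Section 4 are
$$N_\mu=\rho^{-1}\sum_{i:\mu_i=\mu}s_i\,\omega_{y_i}\psi_{\omega_{y_i}}(0)=\bar N+o(n(1-c)).\tag{B.2}$$
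By Cauchy–Schwarz, $\sum_i|(E\zeta^{y_i})_i|=O(n\rho\varepsilon)$. Since $\psi_\omega$ is 1-Lipschitz,
$$\alpha_\mu(g)=\rho\bar N+o(n\rho(1-c))+O(n\|g\|_\infty)\qquad(g\in\mathcal B).\tag{B.3}$$
If $\|g\|_\infty=o(\rho)$, the mean value theorem with Lemmas A.1 and A.2 gives the finer estimate
$$\alpha_\mu(g)=\rho N_\mu-(1+o(1))\frac{\nu n}4g_\mu+O(\nu n\rho\varepsilon).\tag{B.4}$$

## Appendix C. Signal Learning Analysis

*Proof of Proposition 4.1.* The function $J$ is lower semicontinuous and coercive. The constraint set is closed and contains a point of finite value with all $z_{j,r}=0$. So a minimizer exists. Its components $z_{j,r}$ minimize
$$\sum_{j,r}\frac{\omega_j}2\pi_{j,r}\|z_{j,r}\|^2+\Phi(g)\tag{C.1}$$
under the sign constraints.

*Step 1: the signal margins are small.* Compare with $z=0$ and use (B.1) at the origin. This gives
$$\sum_{j,r}\frac{\omega_j}2\pi_{j,r}\|z_{j,r}\|^2\le\langle\alpha(0),g\rangle\le2n\rho\|g\|_\infty .$$
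Also $\|g\|_\infty^2\le\|\mu\|^2\sum_{j,r}\pi_{j,r}\|z_{j,r}\|^2$. Hence $\|g\|_\infty=O(\kappa\rho)=o(\rho)$.

Lemma B.2 now gives $w_{j,r}^\perp=\bar w_j$. By Lemmas A.1 and A.2, $\zeta_i^j=\rho\mathbf 1\{y_i=j\}+o(\rho)$ uniformly in $i$. This proves the claims about the training margins and $\langle\bar w_j,\bar w_k\rangle$. By (B.3), $\alpha_\mu=(1+o(1))\rho\bar N>0$.

*Step 2: no sign constraint is active.* Consider a filter with $j=1$, assigned to $\mu\in\{\pm u\}$. The case $j=-1$ is symmetric. Let $z$ be its signal component, and put $P=\langle z,u\rangle$ and $Q=\langle z,v\rangle$. Up to the factor $\pi_{1,r}$, the directional derivatives of (C.1) in $z$ are those of
$$\frac{\omega_1}2\|z\|^2-\alpha_u\sigma(P)-\alpha_{-u}\sigma(-P)+\alpha_v\sigma(Q)+\alpha_{-v}\sigma(-Q),\tag{C.2}$$
with $\alpha$ held fixed.

If $P=Q=0$, then $\mu^\circ$ is a feasible descent direction. If $P=0\ne Q$, then $-z$ is one. Thus $P\ne0$ for every filter, and the point is a local minimizer of $J$.

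*Step 3: the form of each filter.* Near $z$, the function (C.2) is convex. Hence
$$\omega_1z=\alpha_\mu\mu-\vartheta v$$
for a scalar $\vartheta$, which equals $\alpha_v$ if $Q>0$ and $-\alpha_{-v}$ if $Q<0$. Put $\Delta=\sigma(c\max\alpha-\min\alpha)$. Inner products with $v$ and with $u-cv$ give
$$\omega_1|Q|\le\|\mu\|^2\Delta,\qquad\omega_1|P-cQ|=S\alpha_\mu .$$
So $\|g\|_\infty=O(n\rho S+\|\mu\|^2\Delta)$. Since $nS\le2\kappa(1-c)$, (B.3) yields
$$\max\alpha-\min\alpha=o(n\rho(1-c))+O(\kappa\Delta).$$

Because $\Delta\le\max\alpha-\min\alpha$ and $\kappa\to0$, the last term can be absorbed into the left side. Thus $\max\alpha-\min\alpha<(1-c)\max\alpha$, which means $\Delta=0$. Therefore $Q=0$ and $z=(\alpha_\mu/\omega_1)\mu^\circ$. ∎

In particular, $g_\mu=(1+o(1))t_\mu\bar g$, and $g_\mu=0$ when $t_\mu=0$.

*Proof of Proposition 4.2.* Replace the signal component $z$ of the given filter by $-z$. The first term of (C.1) does not change. The margin $g_\mu$ rises by $D=(1+o(1))\pi\bar g$, the margin $g_{-\mu}$ falls by $D$, and the other two are unchanged.

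Let $g(s)$, $0\le s\le1$, be the segment from the old margins to the new ones. Global optimality and Lemma B.2 give
$$\int_0^1(\alpha_\mu-\alpha_{-\mu})(g(s))\,ds\le0 .$$
By (B.4),
$$\rho(N_\mu-N_{-\mu})\le\frac{\nu n\bar g}4\big(t_\mu-t_{-\mu}+\pi+o(1)\big)+O(\nu n\rho\varepsilon).$$
Divide by $\nu n\bar g/4$ and use (4.1). ∎

*Proof of Lemma 4.3.* On a fresh example,
$$f=\bar y(\mu)g_\mu+\sigma(\langle\bar w_1,\xi\rangle)-\sigma(\langle\bar w_{-1},\xi\rangle).$$
Divide by $\rho\sqrt{n/(2d)}$. The two inner products become a Gaussian pair with covariance $I+o(1)$, which is within $o(1)$ of $(G,G')$ in total variation. The margin $g_\mu$ becomes $(1+o(1))t_\mu B$.

On $(0,\infty)$, $H$ is continuous and has limits at both ends. So a factor $1+o(1)$ in its argument changes it by $o(1)$, uniformly. If $t_\mu=0$, the error against $\bar y(\mu)$ is $1/2+o(1)$ by symmetry. Finally, $R$ equals $p$ plus $1-2p$ times the error against the clean label. ∎

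## Appendix D. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Part 1 follows from Proposition 4.1.

For part 3, let $B\to\infty$. If $t_{-\mu}>0$, then $t_{-\mu}\ge1/m$, and Proposition 4.2 gives
$$Z_\mu/\Gamma\le1-1/m+o(1).$$
If $t_\mu>0$, the same proposition applied to $-\mu$ gives
$$2t_{-\mu}\ge1-1/m-Z_\mu/\Gamma-o(1).$$
Fix $\delta\in(0,1)$ and put $\Gamma'=(1-1/m)\Gamma$. For large $n$, the two inequalities imply:

- If $|Z_u|>(1+\delta)\Gamma'$, then $\{t_u,t_{-u}\}=\{0,1\}$.
- If $|Z_u|<(1-\delta)\Gamma'$, then $t_u,t_{-u}\ge\delta/8$.

The pair $\pm u$ contributes $1/2+o(1)$ to the sum in Lemma 4.3 in the first case, and $o(1)$ in the second. The same holds for $\pm v$.

The differences $N_u-N_{-u}$ and $N_v-N_{-v}$ are sums of $n$ independent centered terms of variance $1/2$, and they are uncorrelated. By the central limit theorem, $(Z_u,Z_v)\to(G,G')$ in law. Letting $\delta\to0$ proves part 3.

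Sufficiency in part 2 is the case $\Gamma_0=\infty$. For necessity, suppose first that $B\le B_0$ along a subsequence. Since $H$ is positive and nonincreasing, Lemma 4.3 gives $R\ge p+(1-2p)H(B_0)-o(1)$. If instead $B\to\infty$ but $\Gamma\not\to\infty$, then part 3 applies along a subsequence with $\Gamma_0<\infty$, and $\mathbb P(K>0)>0$. ∎

*Proof of Theorem 3.3.* Assign $\lfloor m/2\rfloor$ filters of each sign to one signal of that class, and the rest to the other. Then every $t_\mu\ge1/3$. Proposition 4.1 and Lemma 4.3 give the required local minimizer $W'$.

Now let $\lambda=0$ and $\Gamma\to0$. By (4.1), $\varepsilon\ll\bar g\ll n^{-1/2}$. Reflect signal components of $\widehat W$ until they match this assignment. This moves $O(\bar g)$ of margin within each of the pairs $\pm u$ and $\pm v$. By Lemma B.2 and (B.4),
$$J(W')-J(\widehat W)\le O(\bar g)\cdot\big(O_P(\sqrt n)+n\bar g+n\varepsilon\big)=o_P(1).$$
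By Proposition 4.1, $J(\widehat W)\ge(1-o(1))n/2$. Hence $\|W'\|_F/\|\widehat W\|_F=1+o_P(1/n)$. ∎

## Appendix E. Proof of Theorem 3.4

If $\lambda>0$, let $\varphi_0=\ell$. If $\lambda=0$, let $\varphi_0=\varphi$ and $\tau=1$. In both cases $\rho$ is the unique minimizer of $\varphi_0(s)+\tau s$ on $s\ge0$, and $\varphi=(\rho/\tau)\varphi_0$.

Optimizing the relative scale of $a_r$ and $w_r$ turns the problem into the minimization of
$$\sum_i\varphi_0(y_if(x_i))+\beta(T_1+T_{-1}),\qquad T_j=\sum_{r:ja_r>0}|a_r|\|w_r\|,\quad\beta=\tau\sqrt{n/2}.\tag{E.1}$$
First minimize over all finite widths. A minimizer exists, because $n+1$ filters suffice by Carathéodory's theorem. Take any minimizer.

*Step 1: the values of $T_j$.* Let $n_j=|\{i:y_i=j\}|$. There are vectors $w_j\in\mathrm{span}(\xi_1,\dots,\xi_n)$ with $\langle w_j,\xi_i\rangle=\rho\mathbf 1\{y_i=j\}$ and $\|w_j\|^2\le\rho^2n_j/(1-\varepsilon)$. So the minimum is at most $(1+o(1))n(\varphi_0(\rho)+\tau\rho)$.

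On the other hand,
$$\frac1{n_j}\sum_{i:y_i=j}y_if(x_i)\le\frac{T_j\big(\sqrt{(1+\varepsilon)n_j}+n\|\mu\|\big)}{n_j}=:\tilde T_j=(1+o(1))\frac{T_j}{\sqrt{n/2}} .$$
By Jensen's inequality and monotonicity of $\varphi_0$, the minimum is at least $(1-o(1))\frac n2\sum_j(\varphi_0(\tilde T_j)+\tau\tilde T_j)$. Comparing the two bounds gives $T_j=(1+o(1))\rho\sqrt{n/2}$.

*Step 2: reduction to $J$.* Rewrite the minimizer with masses $\pi_{j,r}=|a_r|\|w_r\|/T_j$ and filters of norm $T_j$. For any masses and filters,
$$\sum_r\pi_{j,r}\|w_{j,r}\|\le\frac{T_j}2+\frac1{2T_j}\sum_r\pi_{j,r}\|w_{j,r}\|^2,$$
with equality at our minimizer. It therefore minimizes $J$ over all filters and all masses, with
$$\omega_j=\frac{\beta\rho}{\tau T_j}=1+o(1).$$
Since $\theta$ is fixed, Section 4 applies.

By Proposition 4.1, there are at most four distinct filters. So the minimum over all widths is attained at width four. Consequently every minimizer at width $M\ge4$ is a minimizer over all widths.

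*Step 3: the competition.* Splitting a filter into two copies does not change $J$. Hence Proposition 4.2 holds with $\pi$ arbitrarily small whenever $t_{-\mu}>0$.

The weights in (B.2) change $Z_\mu$ by $o_P(1)$. Indeed, they are $1+o(1)$ and depend only on the label, and for each label the counts of $\mu$ and $-\mu$ differ by $O_P(\sqrt n)$. The proof of Theorem 3.2 now applies with $1/m$ replaced by $0$. ∎

## Appendix F. Proof of Theorem 3.5

By (4.1), $\kappa\asymp\Gamma/\sqrt n\to0$ and $\sqrt{n/d}\asymp\kappa/B$. Gaussian tail bounds give, whp,
$$\delta:=\max_i\sum_k|E_{ik}|=O(n\sqrt{\log n/d})=o(1).$$
Below, $C$ and $c_1$ denote positive constants that depend only on $\tau$ and may change between lines.

We use the following known result. If $F$ is locally Lipschitz and definable in an o-minimal structure, then $F$ is nonincreasing along solutions of $\dot\Theta\in-\partial F(\Theta)$, and every bounded solution converges (Bolte et al., 2007; Davis et al., 2020; Josz, 2023). Our objective is coercive and definable in the real exponential field, so the flow converges.

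Measure time in units of $1/\lambda$, and note that $n\lambda=\beta=\tau\sqrt{n/2}$. In this appendix, let $\gamma_i(t)=-\ell'(y_if(x_i))\in(0,1)$ and $\alpha_\mu(t)=\sum_{i:\mu_i=\mu}s_i\gamma_i(t)$. Define
$$U_t(w)=\frac1\beta\sum_i\gamma_i(t)\,y_i\big[\sigma(\langle w,\mu_i\rangle)+\sigma(\langle w,\xi_i\rangle)\big].$$
For almost every $t$,
$$\dot a_r=U_t(w_r)-a_r,\qquad\dot w_r=a_rh_r-w_r,$$
where $h_r$ is the formal gradient of $U_t$ at $w_r$, with values of $\sigma'(0)$ in $[0,1]$.

Since $\langle h_r,w_r\rangle=U_t(w_r)$, the identity $|a_r|=\|w_r\|$ is preserved. Also $\|h_r\|\le(\sqrt{2n}+n\|\mu\|)/\beta\le C$. So $a_r$ keeps its sign, and it changes by at most a constant factor on $[0,1]$.

*Step 1: bounds for all time.* Let $A_t^2=\sum_ra_r^2$ and $X_t(x)^2=\sum_r\langle w_r,x\rangle^2$. Then $A_0^2=\sqrt n$ and $\mathbb E\,X_0(x)^2=\sqrt n\|x\|^2/d$. By Markov's inequality, whp
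$$\max_iA_0X_0(\xi_i)=o(1),\qquad\max_{\mu\in\mathcal S}A_0X_0(\mu)=o(\kappa).\tag{F.1}$$
The objective does not increase, so $A_t^2\le C\sqrt n$.

Next, $|\langle h_r,\xi_i\rangle|\le2/\beta$ and $|\langle h_r,\mu\rangle|\le\kappa/\beta$. Integrating the equation for $w_r$ gives
$$A_tX_t(\xi_i)\le C,\qquad A_tX_t(\mu)\le C\kappa .\tag{F.2}$$
Thus $|f(x_i)|\le C$, and $\gamma_i(t)\ge\gamma_*$ for some $\gamma_*(\tau)>0$. Set $p_0=\gamma_*/4$. Then $\gamma_*n/10\le\alpha_\mu(t)\le n$ for all $t$.

*Step 2: monotonicity.* Give $\xi_i$ the label $y_i$ and $\mu$ the label $\bar y(\mu)$. By Step 1, $\delta=o(1)$ and $u\perp v$,
$$\langle w_r,\xi_i\rangle>0\ \Rightarrow\ y_i\langle h_r,\xi_i\rangle\ge\frac{c_1}\beta,\qquad\langle w_r,\mu\rangle>0\ \Rightarrow\ \bar y(\mu)\langle h_r,\mu\rangle\ge\frac{c_1\kappa}\beta.\tag{F.3}$$
Let $x$ be any of these $n+4$ vectors. Then $e^t\sigma(\langle w_r,x\rangle)$ is nondecreasing if the label of $x$ equals $\operatorname{sign}a_r$, and nonincreasing otherwise.

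*Step 3: time one.* By Hoeffding's inequality, whp each of these vectors initially activates at least a third of the filters of each sign. By (F.3), at time one the filters of the correct sign output at least $c_1$ on each $\xi_i$ and at least $c_1\kappa$ on each $\mu$. By Step 2 and (F.1), the filters of the wrong sign output $o(1)$ and $o(\kappa)$, respectively.

Together with (F.2), this shows that every training label is fitted and that every signal margin is at least $c_1\kappa$. For fresh noise $\xi$,
$$\mathbb E\Big|\sum_ra_r\sigma(\langle w_r,\xi\rangle)\Big|\le A_1^2/\sqrt d=O(\kappa/B).$$
Markov's inequality proves part 1.

*Step 4: four special filters.* Under $N(0,I+E)$, every orthant has probability at least
$$2^{-n}\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{n/2}=(2+o(1))^{-n}.$$
The direction of the signal component of $w_r(0)$ is uniform and independent of the signs of the $\langle w_r(0),\xi_i\rangle$.

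Since $M\ge3^n$, whp each $\mu\in\mathcal S$ has a filter of sign $j=\bar y(\mu)$ that initially satisfies
$$jy_i\langle w_r,\xi_i\rangle>0\ \text{ for all }i,\qquad\langle w_r,\mu\rangle>(10/\gamma_*)|\langle w_r,\mu'\rangle|,$$
where $\mu'$ is a signal of the other class. By Step 2, this filter is always active on exactly the noise vectors with label $j$, and the second inequality persists. Hence $jU_t(w_r)\ge0$, and $e^t|a_r(t)|\ge|a_r(0)|$.

*Step 5: $|U_\infty(w)|\le\|w\|$ for all $w$.* Here $U_\infty=\lim_tU_t$. Suppose that $U_\infty$ has a maximum greater than $1$ on the unit sphere, attained at $q$. The case of $-U_\infty$ is symmetric.

We have $\langle q,v\rangle=0$, because deleting that component would increase $U_\infty$ and decrease the norm. We also have $\langle q,\xi_i\rangle\ge0$ whenever $y_i=1$. Otherwise, reflecting $q$ in $\xi_i^\perp$ would increase $\beta U_\infty$ by at least $(\gamma_*-3\delta)|\langle q,\xi_i\rangle|$.

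Choose $\mu\in\{\pm u\}$ with $\langle q,\mu\rangle\ge0$, and let $r$ be its special filter. Then $\langle h_r,q\rangle\ge U_t(q)$, for three reasons:

- The terms from $\pm u$ and from noise with label $1$ agree on the two sides.
- The terms from $\pm v$ vanish.
- For the remaining terms, $-\chi z\ge-\sigma(z)$ whenever $\chi\in[0,1]$.

So, for some $V>1$ and almost every large $t$,
$$\frac d{dt}\langle w_r,q\rangle\ge V\|w_r\|-\langle w_r,q\rangle .$$
By Step 4, $e^t\langle w_r,q\rangle$ grows at least linearly, so it eventually becomes positive. After that, $\langle w_r,q\rangle$ grows exponentially at rate at least $V-1$. This contradicts boundedness.

*Step 6: global optimality.* At the limit, $U_\infty(w_r)=a_r$, so $\sum_i\gamma_iy_if(x_i)=\beta\sum_ra_r^2$. For any other network $f'$ with parameters $\Theta'$, convexity of $\ell$ and Step 5 give
$$\sum_i\ell(y_if'(x_i))\ge\sum_i\ell(y_if(x_i))+\beta\sum_ra_r^2-\beta\sum_r|a_r'|\|w_r'\| .$$
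Now $\sum_ra_r^2=\|\Theta\|^2/2$ and $\sum_r|a_r'|\|w_r'\|\le\|\Theta'\|^2/2$. So the limit is a global minimizer, and Theorem 3.4 gives part 2.

By the proof of that theorem, whp the limit discards two signals. On each of them, $\bar y(\mu)f$ is strictly negative with probability $3/8+o(1)$. Fatou's lemma gives part 3. ∎
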